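# The Wasserstein Information Matrix of Gaussian Mixtures in Any Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimization in the Wasserstein geometry depends on the information matrix of the model, which is defined through an elliptic equation. For Gaussian mixtures, the small-variance limit of this matrix was known only on the real line, where the equation can be integrated explicitly. We determine the limit in every dimension, for arbitrary covariances and distinct means. On the weights, the metric is the resistance form of an explicit electrical network. On the means and covariances it is a sum of Bures–Wasserstein metrics, and the two parts decouple. For $N$ isotropic components with a common variance and comparable weights in $\mathbb R^d$, the relative error is exponentially small once the means are a large multiple of $\sqrt{\min(d,\log N)}$ standard deviations apart. This order of separation is optimal. We deduce a closed-form approximation of the natural gradient, convergence to discrete transport distances on arbitrary graphs, and sharp Poincaré constants.

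## 1 Introduction

A natural gradient method preconditions the gradient by a metric on the space of distributions (Amari, 1998). When that metric comes from optimal transport (Otto, 2001), the preconditioner is the Wasserstein information matrix (Li and Montúfar, 2018; Chen and Li, 2020). It is explicit on the line and for a single Gaussian (Malagò et al., 2018). For most other models it has to be approximated, for instance by kernel methods (Arbel et al., 2020).

Gaussian mixtures are a basic model for which no formula is available. The weights cause the difficulty, because changing a weight sends mass through regions of exponentially small density. Li and Zhao (2023) analyzed this on the line. For equally spaced means and vanishing variance, they showed that the rescaled matrix converges to a transport metric on a path graph, with mobility $\sqrt{p_ip_{i+1}}$. They also treated inhomogeneous lattices, moving means and a second-order term. Their limit derives from the continuous geometry a discrete metric of the kind introduced by Maas (2011), Mielke (2011) and Chow et al. (2012). Their analysis rests on the one-dimensional integral formula, and to our knowledge the limit has remained open for $d\ge2$. Multivariate methods often use a different geometry, in which a mixture is treated as a measure on the space of Gaussians (Chen et al., 2019; Delon and Desolneux, 2020; Lambert et al., 2022).

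Related quantities appear in metastability. Capacities and small eigenvalues of $e^{-U/\sigma^2}$ are known sharply for a fixed smooth potential $U$ (Bovier et al., 2004, 2005; Menz and Schlichting, 2014), and can be described by electrical networks (Avelin et al., 2023). These results do not cover mixtures. The potential of a mixture depends on $\sigma$, and its limit fails to be differentiable exactly at the saddles. Estimates for a fixed potential also give no uniformity in the dimension or the number of components. For mixtures themselves, Chafaï and Malrieu (2010) studied two components, and Chen et al. (2021) proved dimension-free upper bounds on Poincaré and log-Sobolev constants.

In this paper we compute the limit for every finite Gaussian mixture with distinct means, with weights, means and covariances all free to vary. Our estimates are relative and hold in all tangent directions at once. They therefore control the inverse matrix, even when its eigenvalues lie on many exponential scales. For isotropic components the estimate is non-asymptotic, with universal constants. For general covariances we find that three or more components can share a saddle, and the limit is then not a sum of two-component terms.

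Section 2 introduces the metric and reduces its computation to four inequalities. Section 3 states the two limit theorems, and Section 4 applies them to transport distances and to Langevin dynamics. Proofs are given in the appendix.

## 2 Wasserstein Geometry of Mixtures

We define the information matrix in Section 2.1 and its candidate limit in Section 2.2. Section 2.3 gives a criterion for comparing them.

### 2.1 The Model and its Information Matrix

Let $N\ge2$ and let $p$ be a positive probability vector. Let $\gamma_i$ be the density of $\mathcal N(m_i,\Sigma_i)$ on $\mathbb R^d$, and set $\rho_i=p_i\gamma_i$ and $\rho=\sum_i\rho_i$. We write $\gamma_i(f)=\int f\gamma_i$ and $\gamma(f)=(\gamma_i(f))_i\in\mathbb R^N$.

A tangent vector is a pair $u=(a,v)$. The vector $a=\dot p$ has zero sum. Each $v_i(x)=b_i+B_i(x-m_i)$, with $B_i$ symmetric, encodes the variations $\dot m_i=b_i$ and $\dot\Sigma_i=B_i\Sigma_i+\Sigma_iB_i$. The resulting variation of $\rho$ is

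$$\dot\rho_u(f)=a^\top\gamma(f)+\sum_ip_i\gamma_i(v_i^\top\nabla f).\tag{1}$$

**Definition 1** (Wasserstein information). Let $\mathcal H$ be the closure of $\{\nabla f:f\in C_c^\infty\}$ in $L^2(\rho)^d$. We set $G_W(u)=\int|\xi|^2\rho$, where $\xi\in\mathcal H$ solves $\dot\rho_u=-\operatorname{div}(\rho\xi)$. The information matrix is the matrix of this quadratic form.

We use the Legendre dual expression

$$G_W(u)=\sup_f\ 2\dot\rho_u(f)-\mathcal E(f),\qquad\mathcal E(f)=\int|\nabla f|^2\rho.\tag{2}$$

It is stated for push-forward models by Arbel et al. (2020, Proposition 3), and follows here from the Riesz theorem in $\mathcal H$. By truncation and mollification, $f$ may range over locally Lipschitz functions for which $f$ and $\nabla f$ have polynomial growth. We call these *test functions*.

### 2.2 Network Metrics

Let $c_{ij}=c_{ji}\ge0$ be the conductances of a connected graph on $\{1,\dots,N\}$. Its Laplacian $L$ has quadratic form $L(w)=\sum_{i<j}c_{ij}(w_i-w_j)^2$ and pseudo-inverse $L^\dagger$.

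**Definition 2** (Network metric). The metric associated with $L$ is

$$G_L(u)=a^\top L^\dagger a+M(v),\qquad M(v)=\sum_ip_i\big(|b_i|^2+\operatorname{tr}(B_i\Sigma_iB_i)\big).\tag{3}$$

The first term is the energy dissipated when currents $a_i$ are injected at the nodes. The second equals $\sum_ip_i\gamma_i(|v_i|^2)$ and is the weighted Bures–Wasserstein metric.

### 2.3 Comparison by Legendre Duality

In (2), the weight direction $a$ interacts with $f$ only through the $N$ averages $\gamma(f)$. The main task is thus to find the least energy needed to produce given averages.

**Proposition 1.** *Let $0<\eta\le1$ and assume the following.*

**(A)** *Every test function satisfies $L(\gamma(f))\le(1+\eta)\mathcal E(f)$.*

**(B)** *For every $w\in\mathbb R^N$, some test function satisfies $\mathcal E(f)\le(1+\eta)L(w)$ and $L(\gamma(f)-w)\le\eta^2L(w)$.*

**(C)** *For every $w\in\mathbb R^N$, $\ \max_i\|\Sigma_i\|\,L(w)\le\eta^2\sum_ip_iw_i^2$.*

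**(D)** *For every $i$ and every polynomial $\psi$ of degree at most two with $\gamma_i(\psi)=0$,*

$$\sum_{j\ne i}\int\sqrt{\rho_i\rho_j}\,\Big(|\nabla\psi|^2+\psi^2\,\big|\nabla\log\tfrac{\rho_i}{\rho_j}\big|^2\Big)\le\eta^2p_i\gamma_i(|\nabla\psi|^2).$$

*Then $|G_W(u)-G_L(u)|\le6\eta\,G_L(u)$ for all $u$.*

The proof is in Appendix B.1. Conditions (C) and (D) only ask that the components overlap little, and the work lies in (A) and (B). As in the potential theory of metastability, we prove the first with flows and the second with trial functions. Condition (A) is a simultaneous version of the mean-difference estimates of Menz and Schlichting (2014).

## 3 Scaling Limits

Section 3.1 treats isotropic components non-asymptotically, and Section 3.2 treats arbitrary covariances. Section 3.3 describes the resulting natural gradient.

### 3.1 Isotropic Components

Let $\Sigma_i=\sigma^2I$ for all $i$, and define

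$$r_{ij}=\frac{|m_i-m_j|}{\sigma},\qquad\Delta=\min_{i\ne j}r_{ij},\qquad\beta=\frac{\max_ip_i}{\min_ip_i}.$$

Let $\phi$ and $\Phi$ be the standard normal density and distribution function. We give each pair the resistance that it would have alone on the line:

$$\frac1{c_{ij}}=\sigma^2\int_{\mathbb R}\frac{\big(\Phi(s+r_{ij}/2)-\Phi(s-r_{ij}/2)\big)^2}{p_i\phi(s+r_{ij}/2)+p_j\phi(s-r_{ij}/2)}\,ds.\tag{4}$$

This is the two-component integral found in Chafaï and Malrieu (2010) and Li and Zhao (2023). For bounded $\beta$ and $r_{ij}\to\infty$,

$$c_{ij}=\big(1+O(r_{ij}^{-2})\big)\,\frac{r_{ij}\,e^{-r_{ij}^2/8}}{\sqrt{2\pi^3}\,\sigma^2}\,\sqrt{p_ip_j}.\tag{5}$$

**Theorem 2.** *There are universal constants $C_0,c_0>0$ with the following property. If*

$$\Delta^2\ge C_0\big(\min(d,\log N)+\log\beta\big),\tag{6}$$

*then the network (4) satisfies, for every tangent vector $u$,*

$$|G_W(u)-G_L(u)|\le e^{-c_0\Delta^2}\,G_L(u).$$

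The proof is in Appendix B.2, and we have not optimized the constants. The arrangement and diameter of the means are unrestricted, and $u$ may deform the covariances anisotropically.

The proof also shows that a pair can be dropped when a third mean lies in the closed ball having that pair as a diameter. On a cubic grid filling a box, only nearest neighbors remain, and the error does not depend on the size of the grid.

The next result, proved in Appendix B.3, shows that the separation is needed.

**Proposition 3.** *For all large $N$ and all $d\ge400\log N$, there is an isotropic mixture with equal weights and $\Delta^2\ge0.9\log N$ such that $G_W(u)\ge N^{1/4}G_L(u)$ for some $u\ne0$, where $L$ is given by (4).*

Taking $d=\lceil400\log N\rceil$ shows that neither $d$ nor $\log N$ in (6) can be replaced by a quantity of smaller order.

### 3.2 Arbitrary Covariances

Fix the weights, distinct means and positive definite matrices $A_i$. Let $\Sigma_i=\sigma^2A_i^{-1}$ with $\sigma\to0$. Then

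$$\rho_i=(2\pi\sigma^2)^{-d/2}\omega_i\,e^{-U_i/\sigma^2},\qquad U_i(x)=\tfrac12(x-m_i)^\top A_i(x-m_i),\qquad\omega_i=p_i\sqrt{\det A_i}.$$

For $i\ne j$, let $z_{ij}$ be the unique minimizer of $\max(U_i,U_j)$, and let $H_{ij}>0$ be the minimum. Let $H^*_{ij}$ be the minimum, over paths of indices from $i$ to $j$, of the largest $H_{kl}$ along the path. Set $H_{ii}^*=0$.

A pair $i\ne j$ is *critical* if $H_{ij}=H^*_{ij}$. We then call $z=z_{ij}$ a *pass*, of height $H_z=H_{ij}$.

**Lemma 4.** *Let $z$ be a pass and let $I_z=\{k:U_k(z)=H_z\}$. Then $U_k(z)>H_z$ for $k\notin I_z$. There is a unit vector $n$ such that $\nabla U_k(z)=\alpha_kn$, with $\alpha_k\ne0$, for all $k\in I_z$. Two distinct indices $k,l\in I_z$ satisfy $H_{kl}<H_z$ if $\alpha_k\alpha_l>0$. If $\alpha_k\alpha_l<0$, they form a critical pair with $z_{kl}=z$.*

A pass thus has exactly two sides, however many components meet there. For $t\in\mathbb R$ and $y\in n^\perp$, define

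$$Q_z(t,y)=\sum_{k\in I_z}\omega_k\,e^{-\alpha_kt-\frac12y^\top A_ky},\qquad R_z(y)=\int_{\mathbb R}\frac{dt}{Q_z(t,y)}.$$

The conductance of the pass is

$$c_z=\frac{e^{-H_z/\sigma^2}}{(2\pi)^{d/2}\sigma^3}\int_{n^\perp}\frac{dy}{R_z(y)}.\tag{7}$$

When $d=1$, the last integral means evaluation at $y=0$. For each pass choose $i_z,j_z\in I_z$ with $\alpha_{i_z}>0>\alpha_{j_z}$, and set $L(w)=\sum_zc_z(w_{i_z}-w_{j_z})^2$.

**Theorem 5.** *This network is connected and, for any choice of $i_z$ and $j_z$,*

$$\lim_{\sigma\to0}\ \sup_{u\ne0}\ \Big|\frac{G_W(u)}{G_L(u)}-1\Big|=0.$$

Lemma 4 and Theorem 5 are proved in Appendix B.4.

**Passes with two components.** Suppose that $I_z=\{i,j\}$. Let $s\in(0,1)$ solve $s\alpha_i+(1-s)\alpha_j=0$, and let $\bar A=sA_i+(1-s)A_j$. A beta integral in $t$ and a Gaussian integral in $y$ give

$$c_z=\frac{|\alpha_i-\alpha_j|\sin(\pi s)}{\sqrt{2\pi^3}\,\sigma^3}\cdot\frac{\omega_i^s\,\omega_j^{1-s}}{\sqrt{\det\bar A\;\,n^\top\bar A^{-1}n}}\;e^{-H_z/\sigma^2}.\tag{8}$$

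The mobility is a weighted geometric mean of $p_i$ and $p_j$. For $A_i=A_j=I$, this is the leading term of (5).

**Passes with more components.** Take $d=1$, $m=(-1,-2,1)$ and $A=(1,\frac14,1)$. The origin is a pass with $Q_0(t)=p_1e^{-t}+\frac12p_2e^{-t/2}+p_3e^t$. As $p_2\to0$ with $p_1,p_3$ bounded below,

$$1/R_0=\tfrac2\pi\sqrt{p_1p_3}+O(p_2).$$

Formula (8) would assign the pair $\{2,3\}$ a contribution of order $p_2^{2/3}$. So (7) is not a sum of two-component conductances in general.

### 3.3 Practical Consequences

**Natural gradient.** The gradient of a loss $\mathcal L$ in the metric $G_L$ has weight, mean and covariance components

$$L\,\nabla_p\mathcal L,\qquad\frac1{p_i}\nabla_{m_i}\mathcal L,\qquad\frac2{p_i}\big(\Sigma_i\nabla_{\Sigma_i}\mathcal L+\nabla_{\Sigma_i}\mathcal L\,\Sigma_i\big).\tag{9}$$

No linear system has to be solved. If $|G_W-G_L|\le\delta G_L$ with $\delta<1$, diagonalize $G_W$ in a $G_L$-orthonormal basis. This shows that (9) approximates the Wasserstein natural gradient with relative error at most $\delta/(1-\delta)$ in the norm of $G_L$.

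**Time scales.** The last two components of (9) give the fixed-weight Gaussian particle dynamics of Lambert et al. (2022). The weights move exponentially more slowly, at rates set by the conductances.

## 4 Applications

### 4.1 Transport Distances on Graphs

Fix $N$, take $\Sigma_i=\sigma^2I$, and let only the weights vary along paths. Let $\mathcal W_\sigma$ be the geodesic distance of $G_W$ on the open simplex.

For a connected graph with edge weights $\kappa_{ij}\ge0$, let $\mathcal W_\kappa$ be the geodesic distance of $a^\top L^\dagger a$ with conductances $\kappa_{ij}\sqrt{p_ip_j}$. This is the discrete transport distance of Maas (2011) with the geometric mean as mobility.

**Corollary 6.** *Let the means depend on $\sigma$, with $\Delta\to\infty$ as $\sigma\to0$. Suppose that there are numbers $K_\sigma>0$ such that*

$$K_\sigma\,\frac{r_{ij}e^{-r_{ij}^2/8}}{\sqrt{2\pi^3}\,\sigma^2}\longrightarrow\kappa_{ij}\qquad(i\neq j).$$

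*Then $K_\sigma^{-1/2}\mathcal W_\sigma\to\mathcal W_\kappa$ uniformly on the whole open simplex. Every connected weighted graph on $N$ vertices arises in this way with $d=N-1$.*

### 4.2 Spectrum of Langevin Dynamics

Let $\lambda_1\le\lambda_2\le\cdots$ be the min–max values of $\mathcal E(f)/\operatorname{Var}_\rho(f)$ on test functions modulo constants. They are the relaxation rates of the Langevin diffusion for $\rho$, and $1/\lambda_1$ is the Poincaré constant. Let $\hat\lambda_1\le\dots\le\hat\lambda_{N-1}$ be the nonzero eigenvalues of $\operatorname{diag}(p)^{-1}L$.

**Corollary 7.** *In the setting of Theorem 2, $|\hat\lambda_k/\lambda_k-1|\le e^{-c_0\Delta^2}$ for all $k<N$. In the setting of Theorem 5, $\hat\lambda_k/\lambda_k\to1$ for all $k<N$.*

This is an Eyring–Kramers law for Gaussian mixtures, including the prefactor. In the isotropic case it is uniform in $d$ and $N$. Both corollaries are proved in Appendix B.5.

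## A Preliminaries

Norms and inner products of vector fields are taken in $L^2(\rho)^d$. We use the Gaussian Poincaré inequality

$$\operatorname{Var}_{\gamma_i}(f)\le\|\Sigma_i\|\,\gamma_i(|\nabla f|^2).$$

The posterior weights $\tau_i=\rho_i/\rho$ satisfy

$$\nabla\tau_i=\sum_j\tau_i\tau_j\nabla\log\frac{\rho_i}{\rho_j},\qquad\rho\tau_i\tau_j\le\frac{\rho_i\rho_j}{\rho_i+\rho_j}\le\min\Big(\rho_i,\rho_j,\tfrac12\sqrt{\rho_i\rho_j}\Big)\quad(i\neq j).\tag{10}$$

## B Proofs

### B.1 Proof of Proposition 1

Write $P=a^\top L^\dagger a$ and $M=M(v)$. By (2) and (A),

$$G_W(a,0)\le\sup_w\ 2a^\top w-\frac{L(w)}{1+\eta}=(1+\eta)P.$$

Now apply (B) to $w=L^\dagger a$, for which $L(w)=P$. Cauchy–Schwarz gives $a^\top\gamma(f)=w^\top L\gamma(f)\ge(1-\eta)P$. Hence

$$(1-3\eta)P\le G_W(a,0)\le(1+\eta)P.\tag{11}$$

Let $\xi\in\mathcal H$ be the field associated with $(a,0)$, and let $\Pi$ be the orthogonal projection onto $\mathcal H$. Choose $\psi_i$ with $\nabla\psi_i=v_i$ and $\gamma_i(\psi_i)=0$. Set $\bar v=\sum_i\tau_iv_i$ and $\bar\psi=\sum_i\tau_i\psi_i$. By (1), $G_W(u)=\|\xi+\Pi\bar v\|^2$. We have

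$$M-\|\bar v\|^2=\sum_{i<j}\int\rho\tau_i\tau_j|v_i-v_j|^2,\qquad\nabla\bar\psi-\bar v=\sum_{i<j}\tau_i\tau_j(\psi_i-\psi_j)\nabla\log\frac{\rho_i}{\rho_j}.$$

Apply Cauchy–Schwarz to the second sum, using $\sum_{i<j}\tau_i\tau_j\le1$. Then (10) and (D) give

$$0\le M-\|\bar v\|^2\le\eta^2M,\qquad\|\nabla\bar\psi-\bar v\|^2\le\eta^2M.$$

Since $\nabla\bar\psi\in\mathcal H$, it follows that $(1-2\eta^2)M\le\|\Pi\bar v\|^2\le M$.

For the cross term, the Jensen and Poincaré inequalities give

$$\sum_ip_i\gamma_i(\bar\psi)^2\le\int\bar\psi^2\rho\le\sum_ip_i\gamma_i(\psi_i^2)\le\max_i\|\Sigma_i\|\,M.$$

By (C), $L(\gamma(\bar\psi))\le\eta^2M$. Therefore

$$|\langle\xi,\Pi\bar v\rangle|\le|a^\top\gamma(\bar\psi)|+\|\xi\|\,\|\bar v-\nabla\bar\psi\|\le3\eta\sqrt{PM}.$$

Expanding $\|\xi+\Pi\bar v\|^2$ proves the claim. ∎

### B.2 Proof of Theorem 2

Conditions (A)–(D) are invariant under dilation of space and under multiplication of all weights by a constant. We may therefore take $\sigma=1$ and $1/\beta\le p_i\le1$.

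In this subsection, $X\lesssim Y$ and $X=O(Y)$ mean $|X|\le C\beta^CY$ with $C$ universal, and $\asymp$ means that both directions hold. Put

$$T=2^{-13}\Delta^2,\qquad\vartheta=2^{-7},\qquad\lambda=2^{-14}.$$

We will verify (A)–(D) with $\eta\lesssim e^{-T/16}$. This suffices, because (6) implies $\Delta^2\ge C_0\log(2\beta)$. For large $C_0$ we then have $T\ge1$ and $6\eta\le e^{-T/32}$.

The dimension and the number of components enter only through the bound

$$\sum_{k\ne i}e^{-\lambda r_{ik}^2}\le1\qquad\text{for all }i.\tag{12}$$

It is immediate if $\lambda\Delta^2\ge\log N$. Suppose instead that $\lambda\Delta^2\ge3d$. A volume comparison shows that at most $(2n+3)^d\le e^{2nd}$ means lie at a distance in $[n\Delta,(n+1)\Delta)$ from $m_i$. The sum is then at most $\sum_{n\ge1}e^{-dn^2}<1$. So (6) implies (12) for large $C_0$.

**One pair.** Fix $i\ne j$. Write $r=r_{ij}$, $z=(m_i+m_j)/2$ and $e=(m_j-m_i)/r$. Use coordinates $x=z+se+y$ with $y\perp e$, and let $\phi_\perp$ be the standard Gaussian density on $e^\perp$. Define

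$$q(s)=p_i\phi(s+r/2)+p_j\phi(s-r/2),\qquad F(s)=\Phi(s+r/2)-\Phi(s-r/2).$$

Then

$$\rho_i+\rho_j=q(s)\phi_\perp(y),\qquad\gamma_j/\gamma_i=e^{rs},\qquad\sqrt{\gamma_i\gamma_j}=e^{-r^2/8}\phi(s)\phi_\perp(y).$$

Since $q(s)\asymp\phi(r/2-|s|)$,

$$e^{r^2/8-r|s|/2}\lesssim1/q(s)\lesssim e^{r^2/8-r|s|/4}\qquad(|s|\le r/2).\tag{13}$$

We also have $F\le1$ everywhere, $F\ge1-e^{-r^2/32}$ for $|s|\le r/4$, and $F\le2\phi(|s|-r/2)$ for $|s|\ge r/2$. Consequently $c_{ij}\asymp re^{-r^2/8}$, and the probability density $\nu=c_{ij}F^2/q$ satisfies

$$\nu(s)\lesssim\begin{cases}re^{-r|s|/4},&|s|\le r/2,\\ re^{-r^2/8}\phi(|s|-r/2),&|s|\ge r/2,\end{cases}\qquad\quad\int_{|s|\ge T/r}\nu\lesssim e^{-T/4}.\tag{14}$$

The same bounds prove (5). The range $|s|>r/4$ makes an exponentially small relative contribution to (4). On the remaining range,

$$\frac1{q(s)}=\frac{\sqrt{2\pi}\,e^{r^2/8}\,e^{s^2/2}}{p_ie^{-rs/2}+p_je^{rs/2}},\qquad0\le e^{s^2/2}-1\le s^2e^{r|s|/8}.$$

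Finally, $\int_{\mathbb R}(p_ie^{-rs/2}+p_je^{rs/2})^{-1}ds=\pi/(r\sqrt{p_ip_j})$.

**Screened pairs.** For $k\notin\{i,j\}$, let $\ell_k=\min(r_{ik},r_{jk})$. Say that $k$ *screens* the pair if

$$r_{ik}^2+r_{jk}^2-r^2<\ell_k^2/2.$$

A pair with no screening index is *exposed*. For a screened pair, choose a screening index $k$ with the largest $\ell_k$, and call this value $\ell^*_{ij}$. Then $r^2-r_{jk}^2>r_{ik}^2/2$ and $r^2-r_{ik}^2>r_{jk}^2/2$.

The function $re^{-r^2/16}$ decreases for $r\ge\sqrt8$. Hence $c_{ij}\lesssim e^{-r_{ik}^2/32}c_{jk}$ and $c_{ij}\lesssim e^{-r_{jk}^2/32}c_{ik}$. It follows that

$$e^{(\ell^*_{ij})^2/64}c_{ij}(w_i-w_j)^2\lesssim e^{-r_{jk}^2/64}c_{ik}(w_i-w_k)^2+e^{-r_{ik}^2/64}c_{jk}(w_j-w_k)^2.$$

Sum the right side over all triples of distinct indices and use (12):

$$\sum_{\text{screened}}e^{(\ell^*_{ij})^2/64}c_{ij}(w_i-w_j)^2\lesssim e^{-\Delta^2/128}L(w)=e^{-64T}L(w).\tag{15}$$

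**Indices that do not screen.** For such an index $k$, put $\xi_k(y)=y^\top(m_k-z)-\ell_k^2/16$. We have $|e^\top(m_k-z)|\le r/2+\ell_k$ and $|s|\ell_k\le4s^2+\ell_k^2/16$. Therefore

$$\log\frac{\gamma_k}{\sqrt{\gamma_i\gamma_j}}=(x-z)^\top(m_k-z)-\frac{r_{ik}^2+r_{jk}^2-r^2}4\le\frac{r|s|}2+4s^2+\xi_k(y).\tag{16}$$

For $|s|\le2T/r$, the right side is at most $2T+\xi_k(y)$.

Let $Y(y)=\sum_k\ell_ke^{\vartheta\xi_k(y)}$, summed over the indices that do not screen. Under $\phi_\perp$, the variable $y^\top(m_k-z)$ is centered Gaussian with variance at most $\ell_k^2$. The $k$-th term thus has $L^8$ norm at most

$$\ell_ke^{(4\vartheta^2-\vartheta/16)\ell_k^2}=\ell_ke^{-2^{-12}\ell_k^2}\lesssim e^{-T}e^{-\lambda\ell_k^2}.$$

By (12),

$$\|Y\|_{L^8(\phi_\perp)}\lesssim e^{-T}.\tag{17}$$

Call $x$ *clear* for the pair if the pair is exposed, $|s|\le2T/r$ and $Y(y)\le e^{-T/16}$. At a clear point, (16) gives

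$$\sum_{k\ne i,j}\gamma_k\le e^{2T}Y^{1/\vartheta}\sqrt{\gamma_i\gamma_j}\le e^{-6T}\sqrt{\gamma_i\gamma_j}.\tag{18}$$

**Condition (A).** For an exposed pair, let $\Gamma_{ij}$ be the set of clear points. By (18), $\gamma_i$ and $\gamma_j$ are strictly the two largest densities there. The sets $\Gamma_{ij}$ are therefore disjoint.

Let $\mu_{ij}$ be the probability measure with density $\nu(s)\phi_\perp(y)$. By (14) and (17), $\mu_{ij}(\Gamma_{ij}^c)\lesssim e^{-T/4}$. To sum the errors outside these sets without losing a factor depending on $N$, introduce

$$Z_{ij}=\frac{\sum_k\gamma_k^\vartheta}{(\gamma_i\gamma_j)^{\vartheta/2}},\qquad\text{so that}\qquad\sum_{i<j}Z_{ij}^{-2}\le1.$$

By (16), $Z_{ij}\le e^{\vartheta(r|s|/2+4s^2)}(2+Y)$. For $|s|\le r/2$, the exponent $4\vartheta(r|s|/2+4s^2)$ is at most $10\vartheta r|s|$. For $|s|\ge r/2$, it is at most $10\vartheta r^2+40\vartheta(|s|-r/2)^2$.

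Since $10\vartheta<1/8$, (14) and (17) give $\int Z_{ij}^4\,d\mu_{ij}\lesssim1$. By Cauchy–Schwarz,

$$\int_{\Gamma_{ij}^c}Z_{ij}^2\,d\mu_{ij}\lesssim e^{-T/8}.$$

Let $f$ be a test function and $w=\gamma(f)$. Integration by parts gives $w_j-w_i=\int F(s)\phi_\perp(y)\,\partial_sf\,dx$. Moreover, $c_{ij}F^2\phi_\perp^2/\rho\le\nu\phi_\perp$. Cauchy–Schwarz on $\Gamma_{ij}$ and on its complement yields

$$\sqrt{c_{ij}}\,|w_j-w_i|\le\Big(\int_{\Gamma_{ij}}|\nabla f|^2\rho\Big)^{1/2}+O(e^{-T/16})\Big(\int Z_{ij}^{-2}|\nabla f|^2\rho\Big)^{1/2}.$$

By Minkowski's inequality, the exposed pairs contribute at most $(1+O(e^{-T/16}))\mathcal E(f)$ to $L(w)$. The screened pairs are absorbed using (15). This proves (A).

**Conditions (C) and (D).** By (12), $\sum_{j\ne i}r_{ij}^6e^{-r_{ij}^2/8}\lesssim e^{-\Delta^2/16}$. In particular,

$$L(w)\le2\sum_iw_i^2\sum_{j\ne i}c_{ij}\lesssim e^{-\Delta^2/16}\sum_ip_iw_i^2,\tag{19}$$

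which gives (C).

For (D), write $\nabla\psi=b+B(x-m_i)$ and $h=z-m_i$. Under $\mathcal N(z,I)$, the function $\psi$ has mean $b^\top h+\frac12h^\top Bh$ and variance $|b+Bh|^2+\frac12\operatorname{tr}B^2$. The mean of $|\nabla\psi|^2$ is $|b+Bh|^2+\operatorname{tr}B^2$. Since $|h|=r/2$ and $|\nabla\log(\rho_i/\rho_j)|=r$, the $j$-th term in (D) is

$$O(r^6e^{-r^2/8})\,(|b|^2+\operatorname{tr}B^2).$$

Summing over $j$ proves (D).

**Condition (B).** Let $\tilde R=\int_{-T/r}^{T/r}ds/q(s)$. Define

$$h_{ij}(x)=\frac1{\tilde R}\int_s^{T/r}\frac{dt}{q(t)}\qquad(|s|\le T/r),$$

with $h_{ij}=1$ for $s<-T/r$ and $h_{ij}=0$ for $s>T/r$. Then $h_{ij}+h_{ji}=1$. By (13), $|\nabla h_{ij}|\lesssim r$, and $h_{ij}\gtrsim1$ wherever $\gamma_i\ge\gamma_j$. By (14) and $F\le1$,

$$\int|\nabla h_{ij}|^2(\rho_i+\rho_j)=1/\tilde R\le(1+O(e^{-T/4}))\,c_{ij}.\tag{20}$$

Given $w$, set

$$g_i=\min_{j\ne i}h_{ij},\qquad S=\sum_ig_i,\qquad f=\frac1S\sum_iw_ig_i.$$

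Considering the index of the largest density shows that $S\gtrsim1$. Thus $f$ is bounded and Lipschitz.

Let $\gamma_{\max}=\max_k\gamma_k$ and $\mathcal A(x)=\{k:\gamma_k(x)\ge e^{-2T}\gamma_{\max}(x)\}$. If $g_i>0$, then $\gamma_i>e^{-T}\gamma_{\max}$. So $f(x)$ is a convex combination of the $w_k$ with $k\in\mathcal A(x)$.

At almost every point where $\nabla g_i\ne0$, there is an index $j$ with $0<g_i=h_{ij}<1$ and $\nabla g_i=\nabla h_{ij}$. Both $i$ and $j$ then belong to $\mathcal A(x)$. Since $\nabla f=S^{-1}\sum_i(w_i-f)\nabla g_i$, we obtain almost everywhere

$$|\nabla f|\lesssim|\mathcal A|\ \max_{k,l\in\mathcal A}r_{kl}\ \max_{k,l\in\mathcal A}|w_k-w_l|.\tag{21}$$

Assign each $x$ with $|\mathcal A(x)|\ge2$ to a pair $\{i,j\}\subset\mathcal A(x)$ that maximizes $|w_i-w_j|$. For that pair, $|s|\le2T/r$ and $\gamma_{\max}\le e^{2T}\sqrt{\gamma_i\gamma_j}$.

Suppose first that $x$ is clear for its pair. By (18), $f=w_ih_{ij}+w_jh_{ji}$ near $x$, and $\rho\le(1+O(e^{-6T}))(\rho_i+\rho_j)$ at $x$. By (20), such points contribute at most $(1+O(e^{-T/4}))L(w)$ to $\mathcal E(f)$.

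For the other points assigned to $\{i,j\}$, put

$$\Lambda(y)=2+\sum_{k\text{ screening}}\ell_k+e^{T/16}Y(y).$$

If $k$ does not screen, (16) gives

$$\max\Big(\frac{\gamma_k}{\gamma_{\max}},\mathbf 1_{k\in\mathcal A}\Big)\le e^{2\vartheta T}\Big(\frac{\gamma_k}{\gamma_{\max}}\Big)^\vartheta\le e^{T/16}e^{\vartheta\xi_k}.$$

Hence $|\mathcal A|\le\Lambda$, $\ \rho\le\Lambda\gamma_{\max}$, and $r_{kl}\le r+2\Lambda$ for $k,l\in\mathcal A$. Now (21) gives

$$|\nabla f|^2\rho\lesssim r^2\Lambda^5e^{2T}\sqrt{\gamma_i\gamma_j}\,(w_i-w_j)^2.$$

Integrating over $|s|\le2T/r$ bounds the contribution of these points by

$$O(e^{3T})\,c_{ij}(w_i-w_j)^2\int_E\Lambda^5\phi_\perp\,dy.$$

Here $E=\{Y>e^{-T/16}\}$ for an exposed pair, and $E=e^\perp$ for a screened pair.

For an exposed pair, $\Lambda\le3e^{T/16}Y$ on $E$. The integral is then $O(e^{-4T})$ by (17).

For a screened pair, (12) allows at most $2e^{\lambda(\ell^*_{ij})^2}$ screening indices. With (17), the integral is $O(e^{(\ell^*_{ij})^2/64})$, and (15) applies.

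Altogether, $\mathcal E(f)\le(1+O(e^{-T/4}))L(w)$.

It remains to compare $\gamma(f)$ with $w$. We have $f=w_i$ wherever $\mathcal A=\{i\}$. The complement of this set has $\gamma_i$-measure at most $\sum_{k\ne i}e^{-r_{ik}^2/32}\le\frac12$. Thus

$$\sum_ip_i(\gamma_i(f)-w_i)^2\le2\sum_ip_i\operatorname{Var}_{\gamma_i}(f)\le2\mathcal E(f).$$

By (19), $L(\gamma(f)-w)\lesssim e^{-\Delta^2/16}L(w)$. This proves (B), and Proposition 1 concludes. ∎

### B.3 Proof of Proposition 3

Take $\sigma=1$ and $t=\frac12\log N$. Apply Hoeffding's inequality and a union bound to random sign vectors. Since $N(N-1)e^{-d/200}<1$, there are means with $|m_i|^2=t$ and $|m_i^\top m_j|\le t/10$ for $i\ne j$. Then $1.8t\le r_{ij}^2\le2.2t$.

Let $a=(1,-1,0,\dots,0)$. By (5), for a universal constant $C$,

$$a^\top L^\dagger a\le\frac2{N\min_{i\neq j}c_{ij}}\le Ce^{0.275t}.$$

For $f(x)=e^{m_1^\top x}$, we have $\gamma_k(f)=e^{m_1^\top m_k+t/2}$ and $\gamma_k(|\nabla f|^2)=te^{2m_1^\top m_k+2t}$. For large $N$, it follows that

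$$a^\top\gamma(f)\ge\tfrac12e^{1.5t},\qquad\mathcal E(f)\le t\big(e^{4t}/N+e^{2.2t}\big)\le2te^{2.2t}.$$

Optimizing (2) over multiples of $f$ gives $G_W(a,0)\ge e^{0.8t}/(8t)$. The ratio $G_W/G_L$ at $(a,0)$ is therefore at least $N^{0.2625}/(8Ct)$, which exceeds $N^{1/4}$ for large $N$. ∎

### B.4 Proofs for Arbitrary Covariances

*Proof of Lemma 4.* For any pair $k\neq l$, we have $U_k(z_{kl})=U_l(z_{kl})$. Otherwise the larger function would have a local minimum with a positive value. The two gradients at $z_{kl}$ are nonzero, and by optimality they point in opposite directions.

Let $z=z_{ij}$ be a pass, and let $n$ span the line containing these gradients. Suppose that $U_k(z)<H_z$, or that $U_k(z)=H_z$ with $\nabla U_k(z)$ not parallel to $n$. A small displacement from $z$ then makes both $U_i$ and $U_k$ smaller than $H_z$. Another displacement does the same for $U_j$ and $U_k$. Thus $H_{ik},H_{kj}<H_z$, which contradicts criticality. Also $\alpha_k\ne0$ for $k\in I_z$, because $H_z>0$.

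If $\alpha_k\alpha_l>0$, a displacement along $\pm n$ gives $H_{kl}<H_z$. If $\alpha_k\alpha_l<0$, convexity gives $z_{kl}=z$. Label the indices so that $k$ is on the side of $i$ and $l$ is on the side of $j$. A path from $k$ to $l$ of height below $H_z$ would extend to one from $i$ to $j$. So $\{k,l\}$ is critical. ∎

*Proof of Theorem 5.* Constants $C,c>0$ may now depend on the fixed parameters. Neither they nor the terms $o(1)$ depend on $w$ or $f$. Write

$$\varepsilon(H)=(2\pi)^{-d/2}\sigma^{-3}e^{-H/\sigma^2},\qquad J_z=\int\frac{dy}{R_z(y)},$$

so that $c_z=\varepsilon(H_z)J_z$. Both signs occur among the $\alpha_k$, so $R_z$ is finite, positive and continuous. Moreover, $Q_z(t,y)\le e^{-c|y|^2}Q_z(t,0)$. Hence $0<J_z<\infty$.

We verify (A)–(D) for any fixed $\eta$ and all small $\sigma$.

**Paths in the network.** Any two indices $k,l$ are joined by edges $\{i_z,j_z\}$ with $H_z\le H^*_{kl}$. We prove this by induction on the value of $H^*_{kl}$, starting from $k=l$.

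Consider an edge of an optimal path from $k$ to $l$. If its own value of $H^*$ is smaller than $H^*_{kl}$, the induction hypothesis applies. Otherwise the edge is critical, with a pass $z$ of height $H^*_{kl}$. By Lemma 4, its endpoints are joined to $i_z$ and $j_z$ at smaller heights, and the induction hypothesis applies to these connections.

The network is therefore connected, and

$$(w_k-w_l)^2\le C\,L(w)/\varepsilon(H^*_{kl}).\tag{22}$$

**Local coordinates.** Near a pass, write $x=z+\sigma^2tn+\sigma y$, so that $dx=\sigma^{d+1}dt\,dy$. Consider $(2\pi\sigma^2)^{d/2}e^{H_z/\sigma^2}\rho_k(x)$. By Lemma 4, it converges locally uniformly in $(t,y)$ to the $k$-th term of $Q_z$ if $k\in I_z$, and to zero otherwise.

**Condition (A).** Fix $K>0$. Choose $\delta>0$ so small that $\delta\|A_k\|\le|\alpha_k|/2$ for all passes $z$ and all $k\in I_z$. Require also that the cylinders

$$D_z=\{z+sn+\sigma y:\ |s|\le\delta,\ |y|\le K\}$$

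be disjoint for small $\sigma$. Write $i=i_z$ and $j=j_z$. On $D_z$,

$$U_i\le H_z-c|s|+C\sigma^2\quad(s\le0),\qquad U_j\le H_z-c|s|+C\sigma^2\quad(s\ge0).\tag{23}$$

Let $J_{z,K}=\int_{|y|\le K}dy/R_z(y)$. Draw $y$ with density $g=\mathbf 1_{|y|\le K}/(J_{z,K}R_z)$, and independently draw $s$ uniformly from $[\delta/2,\delta]$. Let $\mu^\pm$ be the law of $z\pm sn+\sigma y$.

By (23), $\mu^-/\gamma_i\le Ce^{(H_z-c\delta/2)/\sigma^2}$. The Jensen and Poincaré inequalities give

$$c_z\big(\mu^-(f)-\gamma_i(f)\big)^2\le c_z\,\sup(\mu^-/\gamma_i)\operatorname{Var}_{\gamma_i}(f)\le o(1)\,\mathcal E(f).$$

The same holds for $\mu^+$ and $\gamma_j$.

Integrating $\nabla f$ along the segments and using Cauchy–Schwarz,

$$\big(\mu^+(f)-\mu^-(f)\big)^2\le\Big(\sigma^{1-d}\int\!\!\int_{-\delta}^{\delta}\frac{g(y)^2\,ds\,dy}{\rho(z+sn+\sigma y)}\Big)\int_{D_z}|\nabla f|^2\rho.$$

Substitute $s=\sigma^2t$. By (23), the rescaled integrand is dominated by $Ce^{-c|t|}\mathbf 1_{|y|\le K}$. The first factor is therefore

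$$\frac{\int g^2R_z\,dy+o(1)}{\varepsilon(H_z)}=\frac{1+o(1)}{\varepsilon(H_z)J_{z,K}}.$$

Minkowski's inequality and the disjointness of the cylinders now give

$$L(\gamma(f))\le\Big(\max_z\frac{J_z}{J_{z,K}}+o(1)\Big)\mathcal E(f).$$

Taking $K$ large proves (A).

**Condition (B).** Put $\Xi_{kl}=\tau_k\tau_l\nabla\log(\rho_l/\rho_k)$. For any pair $k\neq l$, use coordinates $(t,y)$ as above, centered at $z_{kl}$ and with $n$ along the two gradients. These gradients are opposite, so

$$\max(U_k,U_l)\ge H_{kl}+c\sigma^2(|t|+|y|^2).$$

With (10), this gives

$$\big(\rho|\Xi_{kl}|^2+\sigma^{-4}\min(\rho_k,\rho_l)\big)\,dx\le C\varepsilon(H_{kl})\,e^{-c(|t|+|y|^2)}\,dt\,dy.\tag{24}$$

For each pass choose $\zeta_z\in C_c^\infty(\mathbb R\times n^\perp)$, independent of $\sigma$ and $w$. Regard it as a function of $x$ through the coordinates at $z$. Set

$$f=\sum_kw_k\tau_k+\sum_z(w_{j_z}-w_{i_z})\zeta_z.$$

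The gradient of the first sum is $\sum_{k<l}(w_l-w_k)\Xi_{kl}$. By (22) and (24), each noncritical pair contributes a field of norm $o(1)L(w)^{1/2}$.

A critical pair has a pass $z$, and we order it so that $\alpha_k>0>\alpha_l$. By Lemma 4, $H^*_{ki_z}<H_z$ and $H^*_{lj_z}<H_z$. Hence, again by (22) and (24), replacing $w_l-w_k$ by $w_{j_z}-w_{i_z}$ costs $o(1)L(w)^{1/2}$. Up to an error of this size,

$$\nabla f=\sum_z(w_{j_z}-w_{i_z})V_z,\qquad V_z=\nabla\zeta_z+\sum_{\substack{k,l\in I_z\\ \alpha_k>0>\alpha_l}}\Xi_{kl}.$$

Let $\chi(t,y)$ be the fraction of $Q_z$ contributed by the terms with $\alpha_l<0$. It tends to $0$ as $t\to-\infty$ and to $1$ as $t\to+\infty$. Pointwise in $(t,y)$, we have $\sigma^2V_z\to\partial_t(\zeta_z+\chi)\,n$. Dominated convergence, justified by (24), gives

$$\frac{\|V_z\|^2}{\varepsilon(H_z)}\longrightarrow\int Q_z\,\big(\partial_t(\zeta_z+\chi)\big)^2\,dt\,dy<\infty.\tag{25}$$

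The same bound shows that the part of $\|V_z\|^2$ outside any fixed ball around $z$ is $o(\varepsilon(H_z))$. Consequently $\langle V_z,V_{z'}\rangle=o(\sqrt{c_zc_{z'}})$ for $z\ne z'$.

We now minimize (25) over $\zeta_z$. In $L^2(Q_z)$, a function $h$ is orthogonal to all $\partial_t\zeta$ exactly when $\partial_t(Q_zh)=0$, that is, when $h=g(y)/Q_z$. Since $\int\partial_t\chi\,dt=1$, the infimum equals

$$\sup_g\ 2\int g\,dy-\int g^2R_z\,dy=J_z.$$

Choosing each $\zeta_z$ nearly optimal gives $\mathcal E(f)\le(1+\eta)L(w)$ for small $\sigma$.

Finally, (10) and (24) give $\gamma_i(\tau_k)\le C\varepsilon(H_{ik})$ for $k\ne i$. The local convergence of $\rho$ gives $\gamma_i(|\zeta_z|)\le C\varepsilon(H_z)$. By (22), $|\gamma_i(f)-w_i|\le o(1)L(w)^{1/2}$. Since $\|L\|\to0$, the second part of (B) follows.

**Conditions (C) and (D).** Condition (C) holds because $\|L\|\to0$. For (D), distinct means give $U_i+U_j\ge c(1+|x|^2)$. Moreover,

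$$|\psi|+|\nabla\psi|\le C\sigma^{-1}(1+|x|^2)\,\gamma_i(|\nabla\psi|^2)^{1/2},\qquad|\nabla\log(\rho_i/\rho_j)|\le C\sigma^{-2}(1+|x|).$$

The left side of (D) is thus at most $C\sigma^{-C}e^{-c/\sigma^2}\gamma_i(|\nabla\psi|^2)$. Proposition 1 concludes. ∎

### B.5 Proofs of the Corollaries

*Proof of Corollary 6.* Let $F_p(a)$ denote either $K_\sigma^{-1}G_W(a,0)$ or the limiting form, evaluated at weights $p$. If $p'\ge tp$ coordinatewise, then $F_{p'}\le F_p/t$. This follows from (2) for the first form, and from monotonicity of the conductances for the second.

By Theorem 2, (5) and connectedness, the ratio of the two forms tends to $1$ uniformly on $\{p:\min_ip_i\ge\delta/N\}$, for each $\delta>0$.

Let $\bar p$ be the uniform vector and put $p^\delta=(1-\delta)p+\delta\bar p$. Monotonicity shows that $p\mapsto p^\delta$ shortens every path. It also bounds the length of the segment from $p$ to $p^\delta$ by

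$$\int_0^\delta\big(F_{\bar p}(\bar p-p)/t\big)^{1/2}dt\le C\sqrt\delta,$$

uniformly in $p$ and in small $\sigma$.

For either form, the distance between $p$ and $q$ is therefore within $2C\sqrt\delta$ of the distance between $p^\delta$ and $q^\delta$ computed inside $\{\min_ip_i\ge\delta/N\}$. Letting $\sigma\to0$ and then $\delta\to0$ proves uniform convergence.

Given a graph $\kappa$, prescribe

$$|m_i-m_j|^2=\begin{cases}1-8\sigma^2\log\kappa_{ij},&\kappa_{ij}>0,\\ 1+\sigma,&\kappa_{ij}=0.\end{cases}$$

The corresponding Gram matrix of $(m_i-m_1)_{i\ge2}$ tends to the positive definite matrix $\frac12(I+\mathbf 1\mathbf 1^\top)$. Such means therefore exist in $\mathbb R^{N-1}$ for small $\sigma$. They satisfy the hypothesis with $K_\sigma=\sqrt{2\pi^3}\,\sigma^3e^{1/(8\sigma^2)}$. ∎

*Proof of Corollary 7.* Work under (A)–(D) with $\eta<1/3$. As in Chafaï and Malrieu (2010), decompose

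$$\operatorname{Var}_\rho(f)=\operatorname{Var}_p(\gamma(f))+\sum_ip_i\operatorname{Var}_{\gamma_i}(f),$$

and regard both terms as quadratic forms in $\nabla f\in\mathcal H$. The second lies between $0$ and $\max_i\|\Sigma_i\|\,\mathcal E(f)$. By (C), $\max_i\|\Sigma_i\|\le\eta^2/\hat\lambda_k$ for every $k<N$.

The first term is $\|S\nabla f\|^2$, where $S$ maps $\nabla f$ to the centered vector $\gamma(f)$ in $L^2(p)$. For centered $g$, Definition 1 gives

$$\|S^*g\|^2=G_W(\operatorname{diag}(p)g,\,0).$$

The operators $S^*S$ and $SS^*$ have the same nonzero eigenvalues. By (11), the $k$-th largest lies between $(1-3\eta)/\hat\lambda_k$ and $(1+\eta)/\hat\lambda_k$. The min–max principle now gives

$$1-3\eta\le\hat\lambda_k/\lambda_k\le1+\eta+\eta^2.$$

The values of $\eta$ obtained in Appendices B.2 and B.4 give the two statements. ∎
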